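\documentclass[10pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{Def}[thm]{Definition}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rmrk}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cov}{\mathrm{Cov}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\lip}{\mathrm{Lip}}
\newcommand{\A}[1]{\textup{(\textbf{A#1})}}
\newcommand{\Ap}{\textup{(\textbf{A3}$'$)}}
\newcommand{\qed}{\hfill$\blacksquare$}

\begin{document}
\title{\bf Minimax learning rates for $\psi$-weakly dependent processes}
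\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract}:
We study empirical risk minimization from a $\psi$-weakly dependent sample in a Banach space, over a hypothesis class with entropy $O(u^{-p})$. When the dependence coefficients $e^{-\phi(r)}$ decay at any regular speed between polynomial and stretched exponential, the worst-case learning rate is $\max\{n^{-1/2},\Phi(n)^{-1/p}\}$, where $\Phi(n)=\int_1^n\phi(r)\,dr/r$. No algorithm does better. When the decay is geometric, or is stretched exponential with finite-dimensional inputs, we obtain the rate $n^{-1/2}$ for all $p<2$ and the exact logarithmic cost of dependence for $p>2$. The results are applied to time series prediction.

\section{Introduction}

For independent and identically distributed ({\it i.i.d.}) data, the worst-case performance of a learning algorithm is governed by the entropy of the hypothesis class. Time series are not independent, and many simple models are not even mixing. The $\psi$-weak dependence of Doukhan and Louhichi \cite{DL} covers such models, because it only constrains covariances of Lipschitz functions. This paper determines how much can be learned under that condition.

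\medskip

The training sample $Z_1,\dots,Z_n$ comes from a stationary ergodic process $Z_t=(X_t,Y_t)$ with values in $\cZ=\cX\times\cY$. Given a loss $\ell:\cY^2\to[0,\infty)$ and a class $\cH$ of predictors $h:\cX\to\cY$, define the risk, the empirical risk and their uniform deviation by
\[
R(h)=\E\,\ell(h(X_0),Y_0),\qquad \widehat R_n(h)=\frac1n\sum_{t=1}^n\ell(h(X_t),Y_t),\qquad \Delta_n=\sup_{h\in\cH}|R(h)-\widehat R_n(h)|.
\]
Let $h_\cH$ and $\widehat h_n$ be minimizers of $R$ and $\widehat R_n$ over $\cH$, assumed to exist. The empirical risk minimization (ERM) algorithm returns $\widehat h_n$, and
\begin{equation}\label{erm}
R(\widehat h_n)-R(h_\cH)\le2\Delta_n .
\end{equation}

Diop and Kengne \cite[Theorem 3.2]{DK} bounded $\Delta_n$ for Banach-valued processes with stretched exponential coefficients $\exp(-cr^{1/\mu})$, using the inequality of Doukhan and Neumann \cite{DN}. On a H\"older class of smoothness $s$ in dimension $d$, this gives the rate $n^{-s/((2s+2d)(\mu+2))}$. They also state the rate $n^{-s/(2s+2d)}$ under polynomial decay (see Remark \ref{false}). Kengne and Wade \cite{KW1,KW2} extended the approach to deep networks; the exponent in \cite{KW2} is at most $(\mu+1)/(2\mu+3)$. More is known under mixing. For classes with entropy $O(u^{-p})$, Deb and Mukherjee \cite{DM} recover the {\it i.i.d.} rates, $n^{-1/2}$ for $p<2$ and $n^{-1/p}$ for $p>2$, under summable polynomial $\beta$-mixing. Dedecker, Kroll, Merlev\`ede and Wendler \cite{DKMW} prove a Donsker theorem under geometric strong mixing which covers H\"older classes with $s>d/2$. Neither result applies to non-mixing processes.

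\medskip

We keep the general framework of \cite{DK} and address the following points.
\begin{enumerate}
\item[(i)] \textbf{Generalization bounds}. Under the hypotheses of \cite[Theorem 3.2]{DK}, we obtain an entropy integral bound in which the tail exponent $1/(\mu+2)$ becomes the optimal $1/\mu$ for $\mu>1$, and the tail is Gaussian for $\mu<1$. A second theorem covers slower decay, down to any polynomial rate.
\item[(ii)] \textbf{Optimal convergence rates}. For classes with entropy $O(u^{-p})$, ERM attains the rates below. Each is matched, up to a constant, by a lower bound valid for all algorithms.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
\hline
Coefficients & Input space & Worst-case rate\\ \hline
$\exp(-cr^{1/\mu})$, $\mu\le1$ & Banach & $n^{-1/2}$ if $p<2$; \ $(\log^\mu n/n)^{1/p}$ if $p>2$\\
$\exp(-cr^{1/\mu})$, any $\mu$ & bounded in $\R^d$, $d>p$ & $n^{-1/2}$ if $p<2$; \ $(\log^\mu n/n)^{1/p}$ if $p>2$\\
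$\exp(-cr^{1/\mu})$, $\mu>1$ & Banach & $n^{-1/\max(2,p\mu)}$\\
$\exp(-c\log^br)$, $b\ge1$ & Banach & $(\log n)^{-(b+1)/p}$\\ \hline
\end{tabular}
\end{center}
The last two lines are instances of the single formula \eqref{rate1}.
\item[(iii)] \textbf{Application to time series prediction}. For affine causal models with geometric memory, H\"older predictors are learned at the rate $n^{-1/2}$ as soon as $s>d/2$.
\end{enumerate}

Section 2 contains the notations and assumptions. The results are stated in Section 3 and applied in Section 4. The proofs, with the origin of the techniques they use, are in Section 5.

\section{Notations and assumptions}

The sets $\cX$ and $\cY$ lie in separable Banach spaces, and products of spaces carry the sum of the norms. The Lipschitz constant of $g$ is $\lip(g)$. Let $\mathcal N(\cH,u)$ be the least number of $\|\cdot\|_\infty$-balls of radius $u$, centered in $\cH$, that cover $\cH$. We suppose it finite for all $u>0$ and put
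\[
H(u)=1+\log\mathcal N(\cH,u).
\]

\begin{Def}[\cite{DL}]
Let $\epsilon(r)$ decrease to $0$. The process is $\psi$-weakly dependent with coefficients $\epsilon$ if
\[
\big|\cov\big(g_1(Z_{s_1},\dots,Z_{s_u}),g_2(Z_{t_1},\dots,Z_{t_v})\big)\big|\le\psi\big(\lip(g_1),\lip(g_2),u,v\big)\,\epsilon(r)
\]
whenever $g_1,g_2$ are Lipschitz functions bounded by $1$ and $\min t_j-\max s_i\ge r$. Here $\psi(a,b,u,v)$ is one of $vb$, $ua+vb$, $uvab$ and $ua+vb+uvab$. These define $\theta$-, $\eta$-, $\kappa$- and $\lambda$-weak dependence.
\end{Def}

Our upper bounds use only the last inequality, which is the weakest. Our examples satisfy all four. In \cite{DK} the test functions are normalized by $\lip(g_i)\le1$ instead. By homogeneity, that convention implies $\kappa$-weak dependence with coefficients $3\epsilon$, so the upper bounds cover it too.

\begin{enumerate}
\item[\A1:] $\lip(h)\le\cK_\cH$ for all $h\in\cH$, and $\sup_{h\in\cH}\|h\|_\infty<\infty$.
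\item[\A2:] $\lip(\ell)\le\cK_\ell$, and $\ell(h(x),y)\le M$ for all $h\in\cH$ and $(x,y)\in\cZ$.
\item[\A3:] The process is $\psi$-weakly dependent and, for some $L_1,L_2,\mu\ge0$,
\[
\sum_{r\ge0}(r+1)^k\epsilon(r)\le L_1L_2^k(k!)^\mu\qquad\text{for all }k\ge0 .
\]
\end{enumerate}
These are the assumptions of \cite{DK}. For $\mu>0$, \A3 means that $\epsilon(r)\le C\exp(-cr^{1/\mu})$ (see Section 5). The next assumption allows general subexponential decay.
\begin{enumerate}
\item[\Ap:] The process is $\psi$-weakly dependent, $\epsilon(0)\le\epsilon_0$, and $\epsilon(r)\le\epsilon_0e^{-\phi(r)}$ for $r\ge1$. The function $\phi:[1,\infty)\to(0,\infty)$ is increasing and $C^1$, with $\phi(r)\ge\gamma\log r$ for some $\gamma>0$, and $r\phi'(r)/\phi(r)\to\beta\in[0,1)$ as $r\to\infty$.
\end{enumerate}
Polynomial decay corresponds to $\phi(r)=\gamma\log(er)$ and $\beta=0$. If $\beta>0$, then \A3 holds for every $\mu>1/\beta$. We set
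\[
\Phi(x)=\int_1^x\frac{\phi(r)}r\,dr,
\]
which is an increasing bijection from $[1,\infty)$ to $[0,\infty)$. Some statements use two further conditions.
\begin{enumerate}
\item[\A4:] $\cX$ is a bounded subset of $\R^d$ and $\cY\subset\R$.
\item[\A5:] $H(u)\le C_0u^{-p}$ for $0<u\le1$, where $p>0$.
\end{enumerate}
Throughout, $n\ge2$. The constants $C,c>0$ may change from line to line. They depend only on the quantities in the assumptions in force, and never on $n$, the confidence level, or any other feature of the process.

\section{Main results}

\subsection{Generalization bounds}

For $\Lambda\ge1$, let $\cF(\Lambda)$ be the set of functions $f:\cZ\to[-1,1]$ with $\E f(Z_0)=0$ and $\lip(f)\le\Lambda$. Write $S_n(f)=\sum_{t=1}^nf(Z_t)$. For $x\ge1$, put
\[
b_n(x)=\begin{cases}0&\text{if }\mu<1,\\ \min\big\{x^2/n,\ \sqrt{x\log(en)/n}\big\}&\text{if }\mu=1,\\ x^\mu/n&\text{if }\mu>1.\end{cases}
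\]
We begin with a single function. The dependence on $\Lambda$ matters, because the difference of two close predictors is small in sup norm but not in Lipschitz norm.

\begin{prop}\label{p1}
Assume \A3. For all $f\in\cF(\Lambda)$ and $x\ge1$,
\[
P\Big\{\frac{|S_n(f)|}n>C\Big(\sqrt{\frac{x\log^\mu(e\Lambda)}n}+b_n(x)\Big)\Big\}\le e^{-x}.
\]
If \Ap\ also holds with $\beta>0$, then $b_n(x)$ can be replaced by $\Phi^{-1}(x)/n$.
\end{prop}

For $\mu>1$, this extends to all four notions of weak dependence the tail exponent obtained by Merlev\`ede, Peligrad and Rio \cite{MPR2} for $\tau$-mixing sequences. The uniform version follows.

\begin{thm}\label{t1}
Assume \A1--\A3. Let $\delta\in(0,1/2]$, $\eta\in(0,1)$ and $\tau=\log(e/\eta)$.
\begin{enumerate}
\item[\rm(i)] With probability at least $1-\eta$,
\begin{equation}\label{main}
\Delta_n\le C\Big\{\delta+\int_\delta^1\sqrt{\frac{H(u)\log^\mu(e/u)}n}\,du+\sqrt{\frac\tau n}+\int_\delta^1b_n(H(u))\,du+b_n(\tau)\Big\}.
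\end{equation}
\item[\rm(ii)] If \A4 holds and $\eta\ge1/n$, the last two terms can be omitted, for every $\mu$.
\end{enumerate}
\end{thm}

\begin{rmrk}\rm
With a single net and $\mu>1$, Proposition \ref{p1} gives
\[
P\{\Delta_n>\varepsilon\}\le e\,\mathcal N\Big(\cH,\frac{\varepsilon}{4\cK_\ell}\Big)\exp\Big(-c\min\big\{n\varepsilon^2,(n\varepsilon)^{1/\mu}\big\}\Big).
\]
Theorem 3.2 of \cite{DK}, in the explicit form of Remark 3.3 there, is this bound with the exponent $1/(\mu+2)$.
\end{rmrk}

The next theorem shows that the entropy a sample can support is measured by $\Phi(n)$. When $\beta=0$, this is of larger order than $\phi(n)$, which is the most that a union bound can reach in general.

\begin{thm}\label{t2}
Assume \A1, \A2 and \Ap.
\begin{enumerate}
\item[\rm(i)] If $\beta>0$, then Theorem \ref{t1}(i) holds for any $\mu>1/\beta$ with $b_n(x)=\Phi^{-1}(x)/n$.
\item[\rm(ii)] If $\beta=0$, then for all $\delta\in(0,1/2]$,
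\[
\E\Delta_n\le C\Big\{\delta+n^{-c}+\frac1n\int_\delta^1\Phi^{-1}\big(CH(u)\big)\,du\Big\}.
\]
\end{enumerate}
\end{thm}

\begin{rmrk}\label{false}\rm
Lemma \ref{runs} gives a centered $\{-1,1\}$-valued process $(W_t)$ that satisfies \Ap\ and has $P\{W_1=\dots=W_n=1\}\ge e^{-C\Phi(n)}$. Take $X_t=W_t$, $Y_t=1$, $h(x)=x$ and the absolute loss. Then
\[
P\{R(h)-\widehat R_n(h)=1\}\ge e^{-C\Phi(n)} .
\]
With $\phi(r)=r^{1/\mu}$, $\mu>1$, this shows that the exponent $1/\mu$ is optimal. Under polynomial decay of any order, the right-hand side is $e^{-C\log^2n}$, whereas Theorem 3.4 of \cite{DK} with $A_n'=Cn$ would bound the left-hand side by $e^{-cn}$. That theorem therefore does not hold as stated. The proof of the rate $n^{-s/(2s+2d)}$ in \cite{DK} relies on it.
\end{rmrk}

\subsection{Convergence rates and their optimality}

\begin{prop}\label{p2}
Assume \A1, \A2 and \A5. Then $\E R(\widehat h_n)-R(h_\cH)\le2\E\Delta_n\le Cr_n$ in the following cases.
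\begin{enumerate}
\item[\rm(i)] \Ap\ holds and
\begin{equation}\label{rate1}
r_n=\max\big\{n^{-1/2},\ \Phi(n)^{-1/p}\big\}.
\end{equation}
In particular, \A3 with $\mu>1$ gives the rate $n^{-1/\max(2,p\mu)}$.
\item[\rm(ii)] \A3 holds, either $\mu\le1$ or \A4 holds, and
\[
r_n=\begin{cases}n^{-1/2}&\text{if }p<2,\\ n^{-1/2}(\log n)^{1+\mu/2}&\text{if }p=2,\\ (\log^\mu n/n)^{1/p}&\text{if }p>2.\end{cases}
\]
\end{enumerate}
\end{prop}

In the converse result, an algorithm is any measurable rule that maps the sample to a function $\widehat g:\cX\to\cY$. This function need not belong to $\cH$.

\begin{thm}\label{t3}
Let $p>0$, $\cY=[-1,1]$ and $\ell(y,y')=|y-y'|$.
\begin{enumerate}
\item[\rm(i)] There are a compact set $\cX\subset c_0$ and a class $\cH$ satisfying \A1, \A2 and \A5 with the following property. For every $\phi$ as in \Ap, every $n$ and every algorithm, some process satisfying \Ap\ with $\epsilon_0=4$ has
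\[
\E R(\widehat g)-R(h_\cH)\ge c\max\big\{n^{-1/2},\ \Phi(n)^{-1/p}\big\}.
\]
\item[\rm(ii)] Let $d>p$, $\mu\ge0$ and $\cX=[0,4]^d$. There are a class $\cH$ satisfying \A1, \A2 and \A5, and constants $L_1,L_2$, with the following property. For every $n$ and every algorithm, some process satisfying \A3 has
\[
\E R(\widehat g)-R(h_\cH)\ge c\max\big\{n^{-1/2},\ (\log^\mu n/n)^{1/p}\big\}.
\]
\end{enumerate}
\end{thm}

Thus all the rates of Proposition \ref{p2} are optimal, apart from a gap of $\log n$ in case (ii) at $p=2$. For instance, when $p<2$, the hypotheses \A1--\A3 guarantee the rate $n^{-1/2}$ if and only if $p\mu\le2$. Optimality refers to the worst class with the given entropy, and a particular class may be easier. We do not determine the optimal rate when \A4 holds and $\beta=0$.

If $\cX\subset\R^d$ is bounded and convex with nonempty interior, a bounded subset of the H\"older space $\mathcal C^s(\cX)$ satisfies \A5 with $p=d/s$ \cite[Theorem 2.7.1]{VW}. The rate $n^{-s/((2s+2d)(\mu+2))}$ of \cite[Proposition 3.5]{DK} then improves to $n^{-1/2}$ for $s>d/2$, and to $(\log^\mu n/n)^{s/d}$ for $s<d/2$.

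\section{Application to time series prediction}

Consider the affine causal model with covariates $\chi_t\in\R^{d_x}$,
\[
Y_t=\mathcal M(Y_{t-1},\dots;\chi_{t-1},\dots)\,\xi_t+f(Y_{t-1},\dots;\chi_{t-1},\dots).
\]
Let $X_t$ collect the last $k$ values of $(Y,\chi)$, so that $d=k(1+d_x)$. Suppose that the process is bounded, take for $\cX$ a cube, and use the absolute or the squared loss with a class satisfying \A1. Two regimes of $\theta$-weak dependence are derived for this model in \cite[Section 4]{DK}.
\begin{itemize}
\item \emph{Geometric case}: $\epsilon(r)=O(e^{-c\sqrt r})$, so \A3 holds with $\mu=2$. By Theorem \ref{t1}(ii), ERM over a bounded subset of $\mathcal C^s(\cX)$ with $s>d/2$ has excess risk at most $C\sqrt{\log(e/\eta)/n}$ with probability $1-\eta$, for all $\eta\ge1/n$. Proposition 3.5 of \cite{DK} gives the rate $n^{-s/(8s+8d)}$.
\item \emph{Riemannian case}: $\epsilon(r)=O(r^{-\gamma})$ for some $\gamma>0$. Here $\Phi(x)\ge\frac\gamma2\log^2x$. Theorem \ref{t2}(ii) gives a polynomial rate whenever $H(1/n)\le c\log^2n$. This allows Lipschitz parametrizations whose number of parameters grows like a small multiple of $\log n$, however small $\gamma$ is.
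\end{itemize}

\section{Proofs of the main results}

We first record three elementary facts.

If $g_1,g_2$ are bounded by $1$, are $\cK$-Lipschitz, and depend on at most $m$ observations each, separated by a gap $r$, then
\begin{equation}\label{cov}
|\cov(g_1,g_2)|\le(2m\cK+m^2\cK^2)\,\epsilon(r).
\end{equation}

Under \A3, we have $\epsilon(r)\le L_1(L_2k^\mu/(r+1))^k$. Taking $k=\lceil y+\log(1+L_1)\rceil$ gives a constant $C_*\ge1$ such that
\begin{equation}\label{q}
\epsilon(r)\le e^{-y}\qquad\text{for all }y\ge1\text{ and }r\ge q(y):=\lceil C_*y^\mu\rceil .
\end{equation}
For $\mu>0$ it follows that $\epsilon(r)\le C\exp(-cr^{1/\mu})$. Conversely, such a bound implies \A3, since $y^k\le(k!)^\mu\exp(\mu y^{1/\mu})$.

Under \Ap, integrating $\phi'/\phi$ shows that, for every $\vartheta>\beta$,
\begin{equation}\label{potter}
\phi(ar)\le Ca^\vartheta\phi(r),\qquad\Phi(ax)\le Ca^\vartheta\Phi(x)\qquad(a,r\ge1,\ x\ge2),
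\end{equation}
and that $\phi(n)$ and $\Phi(n)$ are $n^{\beta+o(1)}$. If $\beta>0$, l'H\^opital's rule gives $\Phi\sim\phi/\beta$. Hence $\Phi\le C\phi$ and $\Phi^{-1}(2x)\le C\Phi^{-1}(x)$ for $x\ge1$. We may always take $\epsilon_0\ge1$.

\subsection{Proof of Proposition \ref{p1}}

We adapt the Cantor-type blocking of \cite{MPR1,MPR2}. Put $S_I=\sum_{t\in I}f(Z_t)$ for finite $I\subset\Z$, and $V_0=\log^\mu(e\Lambda)$. By \eqref{cov} and \eqref{q},
\begin{equation}\label{var}
\E S_I^2\le2|I|\sum_{r\ge0}\min\{1,3\Lambda^2\epsilon(r)\}\le2|I|\sum_{k\ge0}e^{-k}q\big(k+1+\log(3\Lambda^2)\big)\le CV_0|I|.
\end{equation}
We treat three cases together. In each we define a number $V$ and a set of admissible pairs $(\lambda,I)$ with $\lambda>0$.
\begin{enumerate}
\item[(a)] \Ap\ holds with $\beta>0$. Fix $\vartheta\in(\beta,1)$ and an integer $L\ge1$. Set $V=V_0$. A pair is admissible if $|I|\le L$ and $\lambda|I|\le c_1\phi(L)(|I|/L)^\vartheta$.
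\item[(b)] $\mu<1$. Set $V=V_0$. Every pair is admissible.
\item[(c)] $\mu=1$. Set $V=V_0+\log n$. A pair is admissible if $|I|\le n$.
\end{enumerate}
In cases (b) and (c), put $\epsilon_0=1$.

\medskip\noindent\emph{Step 1: Laplace transform.} We claim that, for suitable constants $c_1$ and $K$, every admissible pair satisfies
\begin{equation}\label{mgf}
\log\E e^{\lambda S_I}\le KV\lambda^2|I| .
\end{equation}
We use induction on $m=|I|$, the case $m=0$ being clear. Let $c_2\le1/2$ be a small constant. If $\lambda V\ge c_2$, then \eqref{mgf} follows from $|S_I|\le m$ once $K\ge1/c_2$. So assume $\lambda V<c_2$. Put $s=2\lambda$ and $z_j=sm2^{-j}$, and let $k\ge0$ be the least integer with $z_k\le1$. Then $2^k-1\le2sm$.

We choose gap lengths $g_j=g_j'+g''$, for $0\le j<k$, such that
\[
\epsilon(g_j')\le\epsilon_0e^{-6z_j},\qquad\epsilon(g'')\le\frac{s^2}{4\epsilon_0\Lambda^4},\qquad\text{and hence}\qquad\epsilon(g_j)\le\frac{s\,e^{-3z_j}}{2\Lambda^2}.
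\]
By \eqref{q}, we can take $1\le g''\le C(V_0+\log^\mu(e/s))$. In cases (b) and (c), take $g_j'=q(6z_j)$. Then
\[
\sum_{j<k}2^jg_j'\le Csm\sum_{j<k}z_j^{\mu-1}\le CsmV.
\]
In case (a), \eqref{potter} gives $\phi(r)\ge c\phi(L)(r/L)^\vartheta$ for $1\le r\le L$. By admissibility, $g_j'=\lceil m(Cc_12^{-j})^{1/\vartheta}\rceil$ is suitable when $Cc_1\le1$, and $\sum_{j<k}2^jg_j'\le Cc_1m+2sm$. In all cases,
\[
\sum_{j<k}2^jg_j\le C(c_1+\sqrt{c_2})\,m\le\omega m .
\]
Here $\omega\le1/4$ is fixed, with $2\omega^{1-\vartheta}\le1$ in case (a), and $c_1,c_2$ are then chosen small enough.

Start with the single piece $I$. At step $j=0,\dots,k-1$, delete the $g_j$ middle points of each of the $2^j$ pieces, or all its points if it has fewer. Each piece leaves two children with at most $m2^{-j-1}$ points, separated by at least $g_j$. Let $J$ be the union of the final pieces, so that $|I\setminus J|\le\omega m$.

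Let $J'$ and $J''$ be the parts of $J$ lying in the two children of a piece split at step $j$. The function $e^{s(S_{J'}-|J'|)}$ is bounded by $1$ and is $s\Lambda$-Lipschitz, and likewise for $J''$. Since $z_j>1$, \eqref{cov} gives
\[
|\cov(e^{sS_{J'}},e^{sS_{J''}})|\le e^{z_j}\cdot2z_j^2\Lambda^2\epsilon(g_j)\le s .
\]
Both expectations are at least $1$ by Jensen's inequality. Therefore $\E e^{s(S_{J'}+S_{J''})}\le e^s\,\E e^{sS_{J'}}\,\E e^{sS_{J''}}$. A final piece $B$ has $|sS_B|\le1$, so $\E e^{sS_B}\le1+s^2\E S_B^2\le\exp(CV_0s^2|B|)$ by \eqref{var}. There are at most $2sm$ splits, whence $\log\E e^{sS_J}\le C_1Vs^2m$.

The pair $(2\lambda,I\setminus J)$ is admissible by the choice of $\omega$. The Cauchy--Schwarz inequality and the induction hypothesis give
\[
\log\E e^{\lambda S_I}\le(2C_1+2\omega K)V\lambda^2m\le KV\lambda^2m,
\]
provided $K\ge4C_1$. This proves \eqref{mgf}. In cases (b) and (c), Chernoff's bound for $\pm f$ now yields
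\begin{equation}\label{bc}
P\{|S_n(f)|>2\sqrt{KVnx}\}\le2e^{-x}.
\end{equation}

\noindent\emph{Step 2: case (a).} We may assume $V_0\le n$, since otherwise the result is trivial. Take
\[
L=\lceil\Phi^{-1}(Cx)\rceil+q\big(2\log(en^3\Lambda^2)\big),
\]
with $C$ so large that $\phi(\Phi^{-1}(Cx))\ge2x$. Then $\epsilon(L)\le Ce^{-x}/(n^3\Lambda^2)$ and $L\le C(\Phi^{-1}(x)+\sqrt{nV_0})$.

Cut $\{1,\dots,n\}$ into consecutive blocks of length $L$, the last possibly shorter. Let $T$ be the sum over the odd blocks, and $T^*$ the sum of independent copies of these block sums. Every $\lambda\le c_1x/L$ is admissible for every block. Chernoff's bound thus gives $P\{T^*\ge z\}\le e^{-x}$ for $z=C(\sqrt{nV_0x}+L)$.

Separating one block at a time and applying \eqref{cov} to sines and cosines, we get, for all real $s$,
\[
|\E e^{isT}-\E e^{isT^*}|\le4n(2n|s|\Lambda+n^2s^2\Lambda^2)\epsilon(L)\le C(|s|+s^2)e^{-x}.
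\]
Suppose $z+2\le n$. Let $\varrho$ be a fixed smooth density supported in $[-1,1]$, and let $\chi=\mathbf 1_{[z+1,n+1]}*\varrho$. Then $\mathbf 1_{[z+2,n]}\le\chi\le\mathbf 1_{[z,\infty)}$ and $|\widehat\chi(s)|\le2|\widehat\varrho(s)|/|s|$. By Fourier inversion,
\[
P\{T\ge z+2\}\le\E\chi(T^*)+Ce^{-x}\le Ce^{-x}.
\]
This is trivial if $z+2>n$. The same argument applies to the even blocks and to $-f$. Replacing $x$ by a constant multiple removes the factor in front of $e^{-x}$, here and in \eqref{bc}. This proves the last assertion of the proposition.

For $\mu>1$, apply that assertion with $\phi(r)=cr^{1/\mu}$. For $\mu=1$, apply it with $\phi(r)=c\sqrt r$ and keep the better of this bound and \eqref{bc}. For $\mu<1$, use \eqref{bc}. \qed

\subsection{Proof of Theorem \ref{t1}}

(i) We use Dudley's chaining (see \cite{VW}). Let $u_j=2^{-j}$, and let $J\ge0$ satisfy $2\delta\le u_J<4\delta$. Let $\cH_j$ be a minimal $u_j$-net of $\cH$, and write $\bar\ell_h(x,y)=\ell(h(x),y)-R(h)$. Define $\cF_0=\{\bar\ell_h/D:h\in\cH_0\}$ and, for $j\ge1$,
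\[
\cF_j=\big\{(\bar\ell_h-\bar\ell_{h'})/(Du_j):\ h\in\cH_j,\ h'\in\cH_{j-1},\ \|h-h'\|_\infty\le3u_j\big\},
\]
where $D=M+6\cK_\ell(1+\cK_\cH)$. Then $\cF_j\subset\cF(2^j)$, $\log|\cF_j|\le2H(u_j)$, and
\begin{equation}\label{chain}
\Delta_n\le8\cK_\ell\delta+\frac Dn\sum_{j=0}^Ju_j\max_{f\in\cF_j}|S_n(f)| .
\end{equation}
Apply Proposition \ref{p1} to each $f\in\cF_j$ with $x_j=2H(u_j)+j+\tau$. Outside an event of probability at most $\sum_je^{-j-\tau}\le0.6\,\eta$, we have for all $j\le J$
\begin{equation}\label{level}
\frac1n\max_{f\in\cF_j}|S_n(f)|\le C\Big(\sqrt{\frac{x_j\log^\mu(e/u_j)}n}+b_n(x_j)\Big).
\end{equation}
The function $b_n$ is nondecreasing and $b_n(2x)\le Cb_n(x)$. Hence $b_n(x_j)\le C\{b_n(H(u_j))+b_n(j+1)+b_n(\tau)\}$. Also $\sum_ju_jb_n(j+1)\le C/n$. Finally, $\sum_{j\le J}u_jF(u_j)\le2\int_\delta^1F$ for every nonincreasing $F\ge0$. Substituting \eqref{level} in \eqref{chain} gives \eqref{main}.

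\medskip\noindent
(ii) Enlarging $C$, we may assume that $n$ is large and $\delta\ge1/n$, so that $2^J\le n$. We first show that, for each $j\le J$, with probability at least $1-Cn^{-3}$,
\begin{equation}\label{fine}
\frac1n\max_{f\in\cF_j}|S_n(f)|\le C\sqrt{\frac{(H(u_j)+\log n)\log^\mu n}n}.
\end{equation}
The argument combines spaced subsamples, as in \cite{MM}, with the exponential weights potential of \cite{CL}.

\emph{A dictionary.} Let $\zeta=n^{-6}$. The tensor product hat functions of the grid $\zeta\Z^d$ give a partition of unity on $\cX$. It has at most $C\zeta^{-d}$ elements $\chi$, which are $C/\zeta$-Lipschitz and have supports of diameter at most $C\zeta$. Take also a $\zeta$-net of the bounded set $\{h(x):h\in\cH,x\in\cX\}$, with at most $C/\zeta$ points $y'$. Enumerate the products $\chi(x)\ell(y',y)$ as $(e_l)$. There are at most $C\zeta^{-d-1}$ of them, and they are bounded by $M$ and $C/\zeta$-Lipschitz. On the support of each $\chi$, any $h\in\cH$ stays within $C\zeta$ of some $y'$. Hence every $f\in\cG:=\cF_j\cup(-\cF_j)$ satisfies
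\begin{equation}\label{dict}
\Big\|f-\sum_la_l(f)\big(e_l-\E e_l(Z_0)\big)\Big\|_\infty\le Cn\zeta\qquad\text{with }|a_l(f)|\le Cn .
\end{equation}

\emph{One residue class.} By \eqref{q}, there is an integer $1\le g\le C\log^\mu n$ with $\epsilon(g)\le n^{-8}\zeta^{d+2}$. Let $t_1<\dots<t_k$ be a residue class modulo $g$ in $\{1,\dots,n\}$. Put $y=\log(n^4|\cG|)$ and $\lambda=\sqrt{2y/k}$. We bound the probability that
\begin{equation}\label{bad}
\max_{f\in\cG}\sum_{i\le k}f(Z_{t_i})>\sqrt{2ky}.
\end{equation}
This event is empty if $\lambda>1$, so let $\lambda\le1$. Define
\[
w_i(f)=\exp\Big(-y+\lambda\sum_{i'\le i}f(Z_{t_{i'}})-\frac{i\lambda^2}2\Big),\qquad U_i=\sum_{f\in\cG}w_i(f),\qquad\pi_i(f)=\frac{w_i(f)}{1+U_i}.
\]
For $|z|\le1$, we have $e^{\lambda z-\lambda^2/2}\le1+\omega z$, where $\omega=e^{-\lambda^2/2}\sinh\lambda\in[0,1]$. By concavity of the logarithm,
\[
\log(1+U_i)-\log(1+U_{i-1})\le\omega\sum_{f\in\cG}\pi_{i-1}(f)f(Z_{t_i}).
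\]
The variable $G_l=\sum_f\pi_{i-1}(f)a_l(f)$ is bounded by $Cn$. Its derivative with respect to $\log w_{i-1}(f)$ is $\pi_{i-1}(f)(a_l(f)-G_l)$. It is therefore a $Cn^2$-Lipschitz function of $Z_{t_1},\dots,Z_{t_{i-1}}$, whatever the size of $\cG$. Weak dependence gives $|\cov(G_l,e_l(Z_{t_i}))|\le Cn^3\zeta^{-1}\epsilon(g)$. By \eqref{dict}, each increment of $\log(1+U_i)$ has expectation at most
\[
Cn\zeta+Cn^3\zeta^{-d-2}\epsilon(g)\le Cn^{-5}.
\]
Since $U_0=n^{-4}$, we obtain $\E\log(1+U_k)\le Cn^{-4}$. The event \eqref{bad} forces $U_k>1$, so its probability is at most $Cn^{-4}$. There are at most $n$ nonempty residue classes, and their sizes satisfy $\sum\sqrt k\le\sqrt{gn}$. This proves \eqref{fine}.

\emph{Conclusion.} Let $\nu=\max(2,\mu)$. If $H(u_j)\le n^{1/(2\nu)}$, use \eqref{level}. In this case $x_j\le Cn^{1/(2\nu)}$, so $b_n(x_j)\le Cn^{-1/2}$. Otherwise use \eqref{fine}. Rounding the values of $h$ on a net of $\cX$ shows that $H(u)\le Cu^{-d-1}$. So, at these levels, $\log n\le C\log(e/u_j)$ and $\log n\le CH(u_j)$. In both cases \eqref{level} holds without the term $b_n(x_j)$. The total exceptional probability is at most $0.6\,\eta+Cn^{-2}\le\eta$, and we sum as in (i). \qed

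\subsection{Proof of Theorem \ref{t2}}

Part (i) follows from the proof of Theorem \ref{t1}(i) and the last assertion of Proposition \ref{p1}.

For (ii), we count the functions that have a large partial sum and show that this number falls quickly as the threshold grows. The key lemma says that few of the indices active in one of two distant blocks are active in both. Its proof builds Lipschitz test functions from the shared exponential variables used in min-wise hashing \cite{Br,MJ}.

\begin{lem}\label{overlap}
Let $A_1,\dots,A_N$ be $[0,1]$-valued $\cK$-Lipschitz functions of a block of at most $n$ observations, with $n\cK\ge1$ and $N\ge2$. Let $B_1,\dots,B_N$ be such functions of a second block, at least $r$ time units later. Put $N_\cap=\#\{i:A_i=B_i=1\}$ and $N_\cup=\#\{i:A_i+B_i>0\}$. Then
\[
\E\frac{N_\cap}{N_\cup+1}\le e\Big\{\max_i\E B_i+48\big(n\cK\log(eN)\big)^2\epsilon(r)\Big\}.
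\]
\end{lem}

\noindent\emph{Proof.} Let $E_i$ be standard exponential variables and $\xi_i$ uniform signs, all independent of each other and of the process. For $a\in[0,1]^N$, set
\[
T_i(a)=a_i\log N-\log E_i,\qquad w_i(a)=\min\Big\{1,\big(T_i(a)-\max_{k\ne i}T_k(a)\big)_+\Big\}.
\]
At most one $w_i(a)$ is nonzero. Hence, for fixed $(E_i,\xi_i)_i$, the functions
\[
g_1=\sum_i\xi_iw_i(A),\qquad g_2=\sum_i\xi_iw_i(B)B_i
\]
are bounded by $1$ and are $4\cK\log(eN)$-Lipschitz. Apply \eqref{cov} and average over the signs, which removes the off-diagonal terms. Since $\sum_iw_i(A)\le1$, we obtain, for fixed $(E_i)_i$,
\[
\E\sum_iw_i(A)w_i(B)B_i\le\max_i\E B_i+48\big(n\cK\log(eN)\big)^2\epsilon(r).
\]
Now fix the process and an index $i$ with $A_i=B_i=1$. Put $c_k=N^{\max(A_k,B_k)-1}$, so that $\sum_{k\ne i}c_k\le N_\cup$. We have $w_i(A)=w_i(B)=1$ whenever $E_k\ge e\,c_kE_i$ for all $k\ne i$. This event has probability
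\[
\Big(1+e\sum_{k\ne i}c_k\Big)^{-1}\ge\frac1{e(N_\cup+1)} .
\]
Summing over such $i$ and using Fubini's theorem proves the lemma. \qed

\begin{lem}\label{count}
Assume \Ap\ with $\beta=0$ and, without loss of generality, $\gamma\le1/2$. Let $\alpha=\gamma/100$. For all $f_1,\dots,f_N\in\cF(n^\alpha)$,
\[
\E\max_i|S_n(f_i)|\le C\big\{n^{1-\alpha/4}+\Phi^{-1}(C\log(eN))\big\}.
\]
\end{lem}

\noindent\emph{Proof.} We may assume that $N\ge2$, that $n$ is large and that $\log(eN)\le\Phi(n)\le n^\alpha$. For an integer interval $I$, let $M_i(I)$ be the maximum of $|\sum_{t\in I'}f_i(Z_t)|$ over the subintervals $I'\subset I$. It is $n^\alpha$-Lipschitz. Write $M_i=M_i([1,n])$ and
\[
x_j=6^j\lceil n^{1-\alpha}\rceil,\qquad\phi_j=\phi(x_j),\qquad\pi_j=\max_iP\{M_i>x_j\},\qquad N_j=\#\{i:M_i>x_j\}.
\]
Then $\phi_j\ge99\alpha\log n$, and $\phi_{j+1}\le\frac32\phi_j$ because $\beta=0$.

\emph{Splitting.} This step follows an idea of Hoffmann-J{\o}rgensen \cite{HJ}. For $1\le k\le n/x_j$, let
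\[
A_i^k=\chi\big(M_i([1,kx_j])\big),\qquad B_i^k=\chi\big(M_i([(k+1)x_j+1,n])\big),\qquad\chi(z)=\min\{1,(z/x_j-1)_+\}.
\]
These functions are $n^{2\alpha-1}$-Lipschitz and vanish unless $M_i>x_j$. There are at most $n^\alpha$ values of $k$. Moreover,
\begin{equation}\label{split}
M_i>x_{j+1}\quad\Longrightarrow\quad A_i^k=B_i^k=1\text{ for some }k .
\end{equation}
Indeed, take an interval $I'$ whose sum exceeds $6x_j$ in modulus. Let $k$ be the first index such that the sum over $I'\cap[1,kx_j]$ exceeds $2x_j$ in modulus. The sum over $I'\cap[1,(k+1)x_j]$ has modulus at most $4x_j$, so the remaining sum has modulus larger than $2x_j$.

\emph{One function.} By \eqref{cov}, $\E S_m(f_i)^2\le Cn^{2+2\alpha-\gamma}$ for $m\le n$. If $M_i>x_0$, then $|S_m(f_i)|>x_0/4$ for some multiple $m\le n$ of $\lfloor x_0/4\rfloor$. Chebyshev's inequality gives $\pi_0\le Cn^{5\alpha-\gamma}$. By \eqref{split} and \eqref{cov},
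\[
\pi_{j+1}\le n^\alpha\big(\pi_j^2+3n^{4\alpha}\epsilon(x_j)\big).
\]
Thus $v_j=2n^\alpha\pi_j$ satisfies $v_0\le e^{-1}$ and
\[
v_{j+1}\le\tfrac12v_j^2+\tfrac12e^{-3\phi_j/4}\le\max\{v_j^2,e^{-\phi_{j+1}/2}\}.
\]
By induction, $v_j\le\exp(-\min\{2^j,\phi_j/2\})$. Let $j_1=\lceil\log_2\phi(n)\rceil$. Then $v_j\le e^{-\phi_j/2}$ whenever $j\ge j_1$ and $x_j\le n$. Also $x_{j_1}\le n^{1-\alpha/2}$, because $\phi(n)=n^{o(1)}$.

\emph{All functions.} For $j\ge j_1$ with $x_j\le n$, apply Lemma \ref{overlap} for each $k$, noting that $N_\cup\le N_j$. With \eqref{split}, this gives
\[
\E\frac{N_{j+1}}{N_j+1}\le en^\alpha\big(\pi_j+48n^{6\alpha}\epsilon(x_j)\big)\le Ce^{-\phi_j/2}.
\]
Recall that $N_{j+1}\le N_j$. By Markov's inequality, outside an event of probability at most $Cn^{-\alpha}$, we have $N_{j+1}\le e^{-\phi_j/4}N_j$ for all these $j$.

Let $X=\max\{n^{1-\alpha/4},\Phi^{-1}(32\alpha^{-1}\log(eN))\}$, and let $j_2$ be the least index with $x_{j_2}\ge X$. We may assume $x_{j_2}\le n$, since otherwise the lemma is trivial. The map $y\mapsto\Phi(e^y)$ is convex and vanishes at $0$. Hence $\Phi(x_{j_1})\le(1-\alpha/4)\Phi(x_{j_2})$, and
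\[
\sum_{j=j_1}^{j_2}\phi_j\ge\frac{\Phi(x_{j_2})-\Phi(x_{j_1})}{\log6}\ge\frac\alpha8\Phi(x_{j_2})\ge4\log(eN).
\]
Outside the exceptional event, it follows that $N_{j_2+1}<1$, that is, $\max_iM_i\le x_{j_2+1}\le36X$. Since $M_i\le n$ always, the lemma is proved. \qed

\medskip

To finish the proof of (ii), we may assume that $n$ is large and $\delta\ge n^{-\alpha}$. Then $\cF_j\subset\cF(n^\alpha)$ for $j\le J$. Take expectations in \eqref{chain} and apply Lemma \ref{count} to each $\cF_j$. \qed

\subsection{Proof of Proposition \ref{p2}}

By \eqref{erm}, it suffices to bound $\E\Delta_n$, and we may assume $n$ large. When \eqref{main} is integrated over $\eta$, the terms containing $\tau$ contribute $O(n^{-1/2})$. In Theorem \ref{t1}(ii), the range $\eta<1/n$ contributes at most $M/n$.

\medskip\noindent
(i) Suppose first that $p>\beta$, and fix $\vartheta\in(\beta,p)$. Take $\delta=C'\Phi(n)^{-1/p}$, with $C'$ so large that $CH(u)\le(\delta/u)^p\Phi(n)$. By \eqref{potter},
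\[
\Phi^{-1}(CH(u))\le2+Cn(\delta/u)^{p/\vartheta}\qquad(\delta\le u\le1).
\]
The integral involving $\Phi^{-1}$ in Theorem \ref{t2} thus contributes $O(\delta+1/n)$. If $\beta=0$, then $n^{-c}=o(\delta)$ and we are done. If $\beta>0$, the first integral in \eqref{main} is $O(n^{-1/2})$ for $p<2$. For $p\ge2$, it is at most
\[
Cn^{-1/2}\delta^{1-p/2}(\log n)^{1+\mu/2}\le C\delta\,(\Phi(n)/n)^{1/2}(\log n)^{1+\mu/2}=o(\delta).
\]
If $p\le\beta$, then \A5 also holds with the exponent $3\beta/2$, for which \eqref{rate1} is of order $n^{-1/2}$.

\medskip\noindent
(ii) For $\mu=1$, separating $x\le n^{1/3}$ from $x>n^{1/3}$ gives $b_n(x)\le C\sqrt{x\log(ex)/n}$. Thus, in every case of (ii), Theorem \ref{t1} yields
\[
\E\Delta_n\le C\Big\{\delta+n^{-1/2}\int_\delta^1u^{-p/2}\log^{\mu/2}(e/u)\,du\Big\}.
\]
Choose $\delta=1/n$ if $p\le2$, and $\delta=(\log^\mu n/n)^{1/p}$ if $p>2$. \qed

\subsection{Proof of Theorem \ref{t3}}

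We first construct a process with long runs whose independent copies are jointly weakly dependent, uniformly in their number. The underlying principle is the tensorization of maximal correlation \cite{CF}.

\begin{lem}\label{runs}
Let $\phi$ be as in \Ap. There is a stationary centered process $W$ with values in $\{-1,1\}$ such that $P\{W_1=\dots=W_n=1\}\ge e^{-C\Phi(n)}$ for all $n\ge2$, and with the following property. If $W^1,\dots,W^N$ are independent copies of $W$, $r\ge1$, and $F,F'$ are bounded functions of $(W^k_t)_{k\le N,\,t\le0}$ and $(W^k_t)_{k\le N,\,t\ge r}$ respectively, then
\begin{equation}\label{rho}
|\cov(F,F')|\le e^{-\phi(r)}\sqrt{\var F\,\var F'} .
\end{equation}
\end{lem}

\noindent\emph{Proof.} Let $G(m)=(4+6/\gamma)\Phi(4m)$. Since $\Phi(4m)-\Phi(2m)\ge\phi(2m)/2$,
\begin{equation}\label{G}
G(m)\ge G(m)-G(m/2)\ge2\phi(m)+3\log(2m)\qquad(m\ge1).
\end{equation}
In particular, $\sum_mme^{-G(m)}<\log2$. Put $w(m)=e^{-G(m)}$ for $m\ge2$, and choose $w(1)\ge e^{-G(1)}$ so that $\sum_mmw(m)=\log2$.

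Consider a Poisson process on the pairs $(k,I)$, where $k\le N$ and $I$ is a finite nonempty integer interval. The pair $(k,I)$ has intensity $w(|I|)$. Set $W_t^k=1$ if some point $(k,I)$ has $t\in I$, and $W_t^k=-1$ otherwise. The processes $W^k$ are independent and stationary, and $P\{W_t^k=-1\}=e^{-\log2}=1/2$. The point $(k,[1,n])$ is present with probability at least $w(n)/2$, which is at least $e^{-C\Phi(n)}$ by \eqref{potter}.

For square integrable functionals of a Poisson process with $\sigma$-finite intensity $w$, Theorem 1.1 of \cite{LP} states that
\begin{equation}\label{fock}
\cov(F,F')=\sum_{l\ge1}\frac1{l!}\langle T_lF,T_lF'\rangle_{L^2(w^{\otimes l})},\qquad T_lF(z_1,\dots,z_l)=\E D_{z_1}\cdots D_{z_l}F,
\end{equation}
where $D_zF$ is the change in $F$ when the point $z$ is added.

Let $\mathcal P\subset L^2(w)$ consist of the functions that depend only on $k$ and the trace $I\cap(-\infty,0]$, and that vanish when this trace is empty. Define $\mathcal Q$ in the same way with $[r,\infty)$. Then $T_lF\in\mathcal P^{\otimes l}$ and $T_lF'\in\mathcal Q^{\otimes l}$. Let $\rho\le1$ be the norm of the product of the orthogonal projections on $\mathcal P$ and $\mathcal Q$. Its $l$-th tensor power has norm $\rho^l\le\rho$. By \eqref{fock} and the Cauchy--Schwarz inequality, $|\cov(F,F')|\le\rho\sqrt{\var F\,\var F'}$.

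It remains to bound $\rho$. The normalized indicators of the classes of pairs with given label and trace form orthonormal bases of $\mathcal P$ and $\mathcal Q$. The matrix of their inner products has norm $\rho$, and it has one identical diagonal block for each $k$. Two classes meet only if their traces are $[1-a,0]$ and $[r,r+b-1]$ for some $a,b\ge1$. They then share a single interval, of length $m=a+b+r-1$, and their masses are at least $w(a)$ and $w(b)$. Since $\min(a,b)\le m/2$, the squared entry is at most
\[
\frac{w(m)^2}{w(a)w(b)}\le e^{G(m/2)-G(m)} .
\]
Bounding the norm of one block by its Hilbert--Schmidt norm and using \eqref{G}, we get
\[
\rho^2\le\sum_{m>r}m\,e^{G(m/2)-G(m)}\le e^{-2\phi(r)}\sum_{m\ge1}\frac m{(2m)^3}\le e^{-2\phi(r)}.
\]
This proves \eqref{rho}. \qed

\medskip

To pass from correlations to weak dependence, note the following. If $Z_0$ lies in a set of diameter $D$, and $g$ is a function of $u$ observations bounded by $1$, then
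\begin{equation}\label{sd}
\sqrt{\var\,g}\le\min\{1,\,uD\lip(g)/2\}.
\end{equation}
So a bound $\rho(r)$ on correlations gives all four kinds of weak dependence, with $\epsilon(r)=\max(D/2,D^2/4)\rho(r)$.

\medskip\noindent\emph{The term $n^{-1/2}$.} Both classes below contain the constants $\pm1$, so Le Cam's two-point argument applies. Take $X_t=0$ and {\it i.i.d.} signs $Y_t$ with mean $\pm a$, where $a=1/(4\sqrt n)$. The excess risk is $a(1\mp\widehat g(0))$. By Pinsker's inequality, the two laws of the sample are at total variation distance at most $1/2$. Hence the expected excess risk is at least $a/2$ under one of them.

\medskip\noindent
(i) Let $a_k=(\log(k+2))^{-1/p}$ and $\cX=\{x\in c_0:|x_k|\le a_k\text{ for all }k\ge1\}$. Let $\cH$ consist of the coordinate maps $x\mapsto x_k$ and the constants $0,\pm1$. Then $\mathcal N(\cH,u)\le3+\exp(u^{-p})$, so \A1, \A2 and \A5 hold.

Let $\pi=P\{W_1=\dots=W_n=1\}$, $N=\lceil4/\pi\rceil$ and $\delta=a_N\ge c\Phi(n)^{-1/p}$. For $i\le N$, define a law $P_i$ as follows. Take independent copies $W^1,\dots,W^N$, replace $W^i$ by the constant $1$, draw independent uniform signs $\xi_t$, and set
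\[
Y_t=\delta\xi_t,\qquad X_t=\delta\xi_t\,(W_t^1,\dots,W_t^N,0,0,\dots).
\]
Integrating out the signs shows that \eqref{rho} still holds for functions of $(Z_t)$. The process is therefore ergodic, and by \eqref{sd} it satisfies \Ap\ with $\epsilon_0=4$. Under $P_i$, the first $N$ coordinates of $X_0$ are uniform on $\{\pm\delta\}^N$ and $Y_0=X_{0,i}$. In particular, $R(h_\cH)=0$.

Choose $i$ uniformly at random, and let $\Gamma=\{k:W_1^k=\dots=W_n^k=1\}$, which is a function of the sample. With respect to the law without replacement, the sample has density $\mathbf 1_{\{i\in\Gamma\}}/\pi$ under $P_i$. So the posterior law of $i$ is uniform on $\Gamma$. Let $\bar g$ be $\widehat g$ truncated to $[-\delta,\delta]$. Then $|\widehat g(x)-y|\ge\delta-\bar g(x)y/\delta$ for $y=\pm\delta$. The posterior mean of the risk is thus at least
\[
\delta-\E_X\Big|\frac1{|\Gamma|}\sum_{k\in\Gamma}X_k\Big|\ge\delta\big(1-|\Gamma|^{-1/2}\big),
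\]
where $X$ is an independent copy of $X_0$ and $X_k$ denotes its $k$-th coordinate. The variable $|\Gamma|-1$ is binomial with parameters $N-1$ and $\pi$, so $\E|\Gamma|^{-1}\le1/(N\pi)\le1/4$. Hence $\E R(\widehat g)\ge\delta/2$ under some $P_i$.

\medskip\noindent
(ii) Equip $\R^d$ with the sup norm. For $j\ge0$, let $\delta_j=2^{-j}$ and $m_j=\lceil2^{jp}\rceil$. Choose a set $\Gamma_j$ of $m_j$ points of the grid $2\delta_j\Z^d$ in $[0,4\delta_j^{1-p/d}]^d$. Let $\cH$ consist of the constants $0,\pm1$ and of the functions
\[
h_{j,\omega}(x)=\sum_{z\in\Gamma_j}\omega_z(\delta_j-\|x-z\|)_+,\qquad j\ge0,\quad\omega\in\{\pm1\}^{\Gamma_j}.
\]
These are $2$-Lipschitz and bounded by $\delta_j$. Hence $H(u)\le C+C\sum_{\delta_j>u}m_j\le Cu^{-p}$.

Let $g=\lceil\log^\mu n\rceil$, and let $j$ be the least index with $m_j\ge2+4n/g$. Then $\delta_j$ is of order $(g/n)^{1/p}$. Take independent {\it i.i.d.} sequences $(U_t)$, uniform on $[0,1]$, and $(\zeta_t)$, uniform on $\Gamma_j$. Set
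\[
T(t)=\mathop{\rm argmax}_{t-g<s\le t}U_s,\qquad X_t=\zeta_{T(t)},\qquad Y_t=h_{j,\omega}(X_t).
\]
This process is stationary and ergodic, and $R(h_\cH)=0$. Blocks at distance $g$ or more are independent, and $Z_0$ lies in a set of diameter at most $C\delta_j^{1-p/d}\le Cn^{-c}$. By \eqref{sd}, we can take $\epsilon(r)=Cn^{-c}\mathbf 1_{\{r<g\}}$. For $\mu>0$ this is at most $C\exp(-cr^{1/\mu})$, and for $\mu=0$ it vanishes when $r\ge1$. So \A3 holds with constants independent of $n$.

We have $T(t)\ne T(t-1)$ only if the largest of $U_{t-g},\dots,U_t$ is at one of the two ends, which has probability $2/(g+1)$. On average, the sample therefore visits at most $1+2n/g\le m_j/2$ points of $\Gamma_j$. Draw $\omega$ uniformly. Given the sample, the label of an unvisited point is uniform on $\{\pm\delta_j\}$, so any prediction there has mean loss at least $\delta_j$. Since $X_0$ is uniform on $\Gamma_j$, some $\omega$ gives
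\[
\E R(\widehat g)\ge\delta_j/2\ge c\,(\log^\mu n/n)^{1/p}.
\]
This completes the proof. \qed

\begin{thebibliography}{99}\small
\bibitem{Br} Broder, A. Z. On the resemblance and containment of documents. In {\it Compression and Complexity of Sequences} (1997), 21--29.
\bibitem{CL} Cesa-Bianchi, N., and Lugosi, G. {\it Prediction, Learning, and Games}. Cambridge University Press, 2006.
\bibitem{CF} Cs\'aki, P., and Fischer, J. On the general notion of maximal correlation. {\it Magyar Tud. Akad. Mat. Kutat\'o Int. K\"ozl. 8} (1963), 27--51.
\bibitem{DM} Deb, N., and Mukherjee, D. Trade-off between dependence and complexity for nonparametric learning -- an empirical process approach. arXiv:2401.08978 (2024).
\bibitem{DKMW} Dedecker, J., Kroll, M., Merlev\`ede, F., and Wendler, M. The empirical process of strongly mixing data. arXiv:2612.26461 (2026).
\bibitem{DK} Diop, M. L., and Kengne, W. Statistical learning for $\psi$-weakly dependent processes. arXiv:2210.00088 (2022).
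\bibitem{DL} Doukhan, P., and Louhichi, S. A new weak dependence condition and applications to moment inequalities. {\it Stochastic Process. Appl. 84} (1999), 313--342.
\bibitem{DN} Doukhan, P., and Neumann, M. H. Probability and moment inequalities for sums of weakly dependent random variables, with applications. {\it Stochastic Process. Appl. 117} (2007), 878--903.
\bibitem{HJ} Hoffmann-J{\o}rgensen, J. Sums of independent Banach space valued random variables. {\it Studia Math. 52} (1974), 159--186.
\bibitem{KW1} Kengne, W., and Wade, M. Deep learning for $\psi$-weakly dependent processes. arXiv:2302.00333 (2023).
\bibitem{KW2} Kengne, W., and Wade, M. Robust deep learning from weakly dependent data. arXiv:2405.05081 (2024).
\bibitem{LP} Last, G., and Penrose, M. D. Poisson process Fock space representation, chaos expansion and covariance inequalities. {\it Probab. Theory Related Fields 150} (2011), 663--690.
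\bibitem{MPR1} Merlev\`ede, F., Peligrad, M., and Rio, E. Bernstein inequality and moderate deviations under strong mixing conditions. In {\it High Dimensional Probability V} (2009), 273--292.
\bibitem{MPR2} Merlev\`ede, F., Peligrad, M., and Rio, E. A Bernstein type inequality and moderate deviations for weakly dependent sequences. {\it Probab. Theory Related Fields 151} (2011), 435--474.
\bibitem{MM} Modha, D. S., and Masry, E. Minimum complexity regression estimation with weakly dependent observations. {\it IEEE Trans. Inform. Theory 42} (1996), 2133--2145.
\bibitem{MJ} Moulton, R., and Jiang, Y. Maximally consistent sampling and the Jaccard index of probability distributions. arXiv:1809.04052 (2018).
\bibitem{VW} van der Vaart, A. W., and Wellner, J. A. {\it Weak Convergence and Empirical Processes}. Springer, 1996.
\end{thebibliography}

\end{document}
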